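# Data-Dependent One-Sided Noise: Exact Limits and Optimal Padding for PAC Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

A side-channel defense can delay a response or add dummy traffic, but it cannot do the reverse, so its noise is *one-sided*. Xiao, Wan, Shi and Devadas cast the design of such noise under PAC Privacy as a min-max problem in which the noise is independent of the data. We ask whether it should be, and show that independence costs an unbounded factor.

Let the output have covariance $\Sigma$, and let the noise have second moment $\beta(\operatorname{tr}\Sigma^{1/2})^2$. Two-sided Gaussian noise then leaks at most $1/(2\beta)$ nats. As $\beta$ grows, the best independent one-sided noise leaks $(1+o(1))\log\beta/(2\beta)$, and it has no dimension-free guarantee at any $\beta$. A simple data-dependent mechanism leaks $(1+o(1))/\beta$, which is optimal for every $\Sigma$. In high effective dimension, the best guarantee valid for all covariances is exactly $\log\frac{\beta}{\beta-1}$, and no finite guarantee exists for $\beta\le1$.

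For scalar outputs, we solve the original bounded-noise problem to first order. Under a budget on the mean overhead, we find the exact optimum both for a known distribution and for a known variance.

**CCS Concepts:** Security and privacy → Information-theoretic techniques.

**Keywords:** One-Sided Noise, PAC Privacy, Padding, Side-Channel Leakage, Rate-Distortion

## 1 Introduction

PAC Privacy [2] protects a secret $X$ by perturbing the output $Y=\mathcal F(X)$ until it has little mutual information with $X$. The perturbation can be calibrated from the covariance $\Sigma$ of $Y$ alone. Write $S=\operatorname{tr}\Sigma^{1/2}$. Gaussian noise with second moment $B$ and covariance proportional to $\Sigma^{1/2}$ leaks at most $S^2/(2B)$ nats, whatever the dimension.

Gaussian noise is unavailable when $Y$ records running times, cache misses or message counts, because these can only be increased. Xiao, Wan, Shi and Devadas [1] therefore ask for the noise on $[0,R]$, with second moment at most $B$, that minimizes the worst-case leakage of a scalar output of given variance. They replace this min-max problem, their (29), with an entropy upper bound, and prove that a truncated Gaussian minimizes the bound. The value of the problem itself is left undetermined.

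That formulation inherits an assumption from the Gaussian mechanism: the noise is independent of $Y$. Yet a system that pads its running time knows how long it has run, and the Maximal Leakage mechanisms of [1] use this knowledge. This suggests our question.

> *When only the mean and covariance of the output are known, does it help to let one-sided noise depend on the data? What does one-sidedness cost once it may?*

### 1.1 Our Contributions

Let $\beta=B/S^2$ be the normalized budget.

**Independent Noise** For every $\Sigma$, the optimal leakage is asymptotic to $\log\beta/(2\beta)$. At any fixed $\beta$, it can grow without bound with the dimension (Theorem 1).

**Data-Dependent Noise** We introduce *Rayleigh padding*, which uses a single exponential random variable in any dimension. It leaks $(1+o(1))/\beta$, uniformly in $\Sigma$, and no mechanism does better (Theorem 2). Thus one-sidedness costs a factor of two over the Gaussian guarantee at high privacy. In high effective dimension, Rayleigh padding is optimal in the worst case at *every* budget $\beta>1$, with value $\log\frac\beta{\beta-1}$ (Theorem 3).

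**Bounded Noise** We find the first-order value of problem (29) of [1], and of its data-dependent version, uniformly in $R^2/B$ (Theorem 4). When $R\ge2\sqrt B$, truncated Gaussians asymptotically leak at least twice as much as the best independent noise (Corollary 1).

**Mean Overhead** For any known finite distribution, each point of the optimal trade-off comes from one linear-time convex hull computation (Theorem 5). For a known variance, we give the worst-case trade-off in closed form (Theorem 6).

### 1.2 Concrete Results on Applications

*1.2.1 Timing and Traffic Traces.* Table 1 evaluates Theorems 1 and 2. Its column for independent noise is a lower bound on *all* such noise, so further optimization of the noise distribution cannot close the gap.

**Table 1: Worst-case leakage in nats at equal second moment.**

| Covariance | $\beta$ | Two-sided Gaussian | Independent one-sided | Rayleigh padding |
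|---|---|---|---|---|
| scalar | $10^2$ | $\le0.0050$ | $\ge0.0230$ | $\le0.0125$ |
| scalar | $10^4$ | $\le0.50\cdot10^{-4}$ | $\ge4.60\cdot10^{-4}$ | $\le1.03\cdot10^{-4}$ |
| identity, $d=10^4$ | $10^2$ | $\le0.0050$ | $\ge0.0690$ | $\le0.0101$ |

*1.2.2 Cache Misses.* In the AES experiment of [1], the number of misses has variance $20.6$. By Theorem 6, for every distribution with this variance, an average of $4$ dummy misses suffices for leakage $0.611$ nats, and $6.4$ suffices for $0.312$ nats.

## 2 Preliminaries

### 2.1 PAC Privacy and Padding

Logarithms are natural. Suppose an adversary's best success rate at an inference task is $q_0$ before seeing a release $Z$, and $q$ afterwards. Then $\mathsf{KL}(\mathrm{Ber}(q)\|\mathrm{Ber}(q_0))\le\mathsf{MI}(X;Z)$ [2]. If $Z$ is generated from $Y$, then $\mathsf{MI}(X;Z)\le\mathsf{MI}(Y;Z)$, with equality for deterministic $\mathcal F$. We call $\mathsf{MI}(Y;Z)$ the *leakage* and $Y$ the *source*.

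**Definition 1 (Padding).** A padding is a Markov kernel $K$ that maps $y\in\mathbb R^d$ to a random $Z\sim K_y$ with $Z\ge y$ in every coordinate. Its noise is $\mathsf e=Z-Y$. It is *independent* if the law of $Z-y$ does not depend on $y$.

If $Y$ is integer-valued, rounding $Z$ down gives a padding with no more noise and no more leakage.

**Definition 2 (Optimal Leakage).** Let $\Sigma$ be positive semidefinite with positive diagonal. Let $\mathcal P(\Sigma)$ be the set of sources with mean zero and covariance $\preceq\Sigma$. Define
$$\mathcal L(\Sigma,B)=\inf_K\sup_{Y\in\mathcal P(\Sigma)}\mathsf{MI}(Y;Z),$$
where $K$ ranges over paddings with $\mathbb E\|\mathsf e\|^2\le B$ for every source in $\mathcal P(\Sigma)$. Restricting to independent paddings gives $\mathcal L_{\rm ind}(\Sigma,B)$. For $d=1$, a third argument $R$ adds the constraint $\mathsf e\le R$.

As in the Maximal Leakage model of [1], the budget is an average over the secret. Problem (29) of [1] is $\mathcal L_{\rm ind}(\sigma^2,B,R)$.

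Translating $Y$ and $Z$ together changes neither the noise nor the leakage. We may therefore prove lower bounds with uncentered sources satisfying $\mathbb EYY^\top\preceq\Sigma$. The upper bounds in Theorems 1–4 also use only this inequality, so an estimated mean suffices if its error is absorbed into $\Sigma$.

Throughout, we write
$$s_i=(\Sigma^{1/2})_{ii},\qquad S=\sum_is_i,\qquad w_i=\sqrt{Ss_i},\qquad k=\frac{S^2}{\operatorname{tr}\Sigma},\qquad\beta=\frac B{S^2}.$$
We call $k\in[1,d]$ the *effective dimension*. The symbol $E$ denotes an independent exponential variable of mean one.

### 2.2 Tools

We use three standard facts [19].

- **(F1)** $\mathsf{MI}(Y;Z)\le\mathbb E\,\mathsf{KL}(K_Y\|Q)$ for every probability measure $Q$.
- **(F2)** Mutual information is the mean divergence of either conditional law from its marginal. Also, $\mathsf{KL}(P\|Q)\ge-\log Q(A)$ whenever $P(A)=1$.
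- **(F3)** If $g\ge0$ and $\mathbb E\,g(Y,z)\le1$ for every $z$, then $\mathsf{MI}(Y;Z)\ge\mathbb E\log g(Y,Z)$.

The first lemma lets one scalar control all coordinates.

**Lemma 1 (Common Profile).** *We have $\|w\|=S$. If $\mathbb EYY^\top\preceq\Sigma$, then $\mathbb E\max_iY_i^2/w_i^2\le1$.*

The second certifies optimality. Given a finite measure $\nu$ on $\mathbb R$, the *memoryless padding* $K^\nu$ maps $y$ to a sample from $\nu$ conditioned on $[y,\infty)$.

**Lemma 2 (Optimality Certificate).** *Let $\lambda>0$, $H(y)=-\log\nu[y,\infty)$ and $C_\nu=\int e^{\lambda z}d\nu(z)<\infty$. Suppose $Y$ and $H(Y)$ are integrable.*

*(a) Under $K^\nu$, we have $\mathsf{MI}(Y;Z)+\lambda\mathbb EZ\le\mathbb EH(Y)+\log C_\nu$.*

*(b) If $\mathbb E[e^{H(Y)}\mathbf 1_{Y\le z}]\le e^{\lambda z}/C_\nu$ for all $z$, then every padding satisfies the reverse inequality.*

Both lemmas are proved in Appendix A.

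## 3 A Lesson from Independent Noise: Rare Small Outputs Are Exposed

Consider a program that usually takes time $t$, but finishes $x$ units early with probability $p=\sigma^2/x^2$. If an independent delay is shorter than $x$, an early run ends before time $t$. An ordinary run never does. The observer then learns with certainty that an event of probability $p$ has occurred, which is worth $\log(1/p)$ nats. For $x$ of order $\sqrt B$, this happens in a constant fraction of the early runs.

**Theorem 1 (Optimal Independent Noise).**

*(a) For every $\Sigma$ and $\beta\ge1$,*
$$\mathcal L_{\rm ind}(\Sigma,B)\ge\frac{\log\beta}{2\beta}.$$
*If $\Sigma=\sigma^2I_d$, the bound improves to $\log(d\beta)/(2\beta)$.*

*(b) For every fixed $\Sigma$, $\mathcal L_{\rm ind}(\Sigma,B)=(1+o(1))\dfrac{\log\beta}{2\beta}$ as $\beta\to\infty$.*

The proof is in Appendix B. The example also explains the optimal shape. The noise should minimize $\sup_x\Pr(\mathsf e<x)/x^2$, so $\mathsf e^2$ should be uniform and the density of $\mathsf e$ should be an increasing *ramp*. In higher dimensions, the construction uses one ramp variable times $w$, slightly smoothed.

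## 4 Data-Dependent Positive Noise in Any Dimension

### 4.1 Rayleigh Padding

A data-dependent mechanism can first raise every small output to the mean. It then has to hide only the large outputs, and an exponential variable does this well on the squared scale.

> **Algorithm 1: Rayleigh Padding**
>
> **Input:** centered output $y$, profile $w$, parameter $a>0$.
>
> 1. Compute $T=\max_i\,(y_i)_+^2/w_i^2$.
> 2. Draw $E\sim\mathrm{Exp}(1)$.
>
> **Output:** $Z=w\sqrt{T+aE}$.

**Theorem 2 (Optimal Leakage for Every Covariance).** *Suppose $\sqrt\beta>1+k^{-1/2}$, and let $\beta_\pm=(\sqrt\beta\pm k^{-1/2})^2$. Then*
$$\frac1{\beta_+}\le\mathcal L(\Sigma,B)\le\log\frac{\beta_-}{\beta_--1}.\tag1$$
*Algorithm 1 with $a=\beta_--1$ achieves the upper bound. The lower bound holds even for paddings designed with full knowledge of the source distribution.*

The proof is in Appendix C. Since $k\ge1$, we get $\mathcal L(\Sigma,B)=(1+O(\beta^{-1/2}))/\beta$ as $\beta\to\infty$, with an absolute constant. The constraint $Z\ge Y$ depends on the coordinate system, but this leading term depends only on the spectrum of $\Sigma$.

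### 4.2 The Exact Dimension-Free Trade-off

For large $k$, the upper bound in (1) diverges as $\beta$ approaches one, whereas Gaussian noise leaks at most half a nat at $\beta=1$. The next theorem shows that no mechanism can avoid this.

**Theorem 3 (Both Bounds Are Sharp).** *For every $\beta>0$,*
$$\lim_{n\to\infty}\ \sup_{\Sigma:\,k\ge n}\mathcal L(\Sigma,\beta S^2)=\begin{cases}\log\dfrac\beta{\beta-1}&\text{if }\beta>1,\\[2mm]\infty&\text{if }\beta\le1.\end{cases}\tag2$$
*For $\beta>1$, the same limit with an infimum in place of the supremum equals $1/\beta$.*

The proof is in Appendix D. The hard source lists all signed sums of $n$ secret bits, multiplied by a random scale. A padded vector that leaks a bounded amount must cover many settings of the bits. By concentration of measure, most sign patterns are close to one of these settings. Most coordinates must therefore be padded almost to their maximum, and the remaining problem is to hide the scale.

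## 5 Positive Noise of Bounded Magnitude

We now return to the scalar setting of [1], with $\mathsf e\in[0,R]$. Terms involving $R$ are read as zero when $R=\infty$.

**Theorem 4 (Optimal Bounded Noise).** *Let $\eta=\max\{\sigma^2/(2B),\,2\sigma^2/R^2\}$. As $\min\{B,R^2\}/\sigma^2\to\infty$, uniformly in $R^2/B$,*
$$\mathcal L_{\rm ind}(\sigma^2,B,R)=(1+o(1))\,\eta\log\frac1\eta,\tag3$$
$$\mathcal L(\sigma^2,B,R)=(1+o(1))\max\Big\{\frac{\sigma^2}B,\ \frac{\sigma^2}{R^2}\log\frac{R^2}{\sigma^2}\Big\}.\tag4$$

Independent noise gains nothing to first order from a range beyond $2\sqrt B$. Data-dependent noise keeps gaining until $R^2\approx B\log(B/\sigma^2)$. When only the range is constrained, data dependence reduces the leakage by a factor of four.

**Corollary 1 (Truncated Gaussians).** *As $B/\sigma^2\to\infty$, every noise with second moment at most $B$ that is a Gaussian with center in $[0,R]$, conditioned on $[0,R]$, has worst-case leakage at least $(1-o(1))\frac{\sigma^2}B\log\frac B{\sigma^2}$.*

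Both results are proved in Appendix E. For $R\ge2\sqrt B$, the bound in Corollary 1 is twice (3). This is consistent with Theorem 5 of [1], which concerns the minimizer of an upper bound on the leakage.

## 6 Positive Noise for a Mean-Overhead Budget

The cost of padding is often the expected number of dummy operations, $\mathbb E\mathsf e$. For this cost and $d=1$, we obtain exact answers at every budget.

### 6.1 Known Distribution

Let $Y$ take values $y_1<\dots<y_m$ with probabilities $p_j>0$. Put $F_j=p_1+\dots+p_j$ and $F_0=0$.

> **Algorithm 2: Optimal Padding for a Known Distribution**
>
> **Input:** the sorted distribution and a price $\lambda>0$.
>
> 1. Compute the lower convex hull of $(0,0)$ and the points $(F_j,e^{\lambda y_j})$.
> 2. Let $h_j$ be its slope on $[F_{j-1},F_j]$, and set $h_{m+1}=\infty$.
>
> **Output:** the padding that starts at the true value and, from $y_j$, advances to $y_{j+1}$ with probability $h_j/h_{j+1}$, stopping otherwise.

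**Theorem 5 (Optimality of Algorithm 2).** *Algorithm 2 takes $O(m)$ arithmetic operations and minimizes $\mathsf{MI}(Y;Z)+\lambda\mathbb E\mathsf e$ over all paddings. The minimum is $\sum_jp_j(\log h_j-\lambda y_j)$. Every overhead $b\in(0,y_m-\mathbb EY]$ is attained for some $\lambda$, and the resulting padding has the least leakage subject to $\mathbb E\mathsf e\le b$.*

The proof is in Appendix F. The decision to stop depends only on the current padded value, so an implementation need not remember when the real work ended.

### 6.2 Known Variance

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. For $\theta>0$, put
$$M=\frac{\Phi(\theta)}{\varphi(\theta)},\qquad C=1+\theta M,\qquad r=\frac MC.$$
Define $\Psi$ on $(0,\infty)$ parametrically by
$$b_\theta=\sqrt{r/\theta},\qquad\Psi(b_\theta)=\log C-\frac{\theta^2+\theta r}2.\tag5$$
The matching mechanism is Rayleigh padding with a shifted origin:
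$$Z=y_0+\sqrt{(Y-y_0)_+^2+2\omega^2E},\qquad\omega=\frac\sigma{\sqrt{\theta r}},\qquad y_0=-\theta\omega.\tag6$$

**Theorem 6 (Exact Worst-Case Trade-off).**

*(a) For every $Y\in\mathcal P(\sigma^2)$ and $\theta>0$, the padding (6) satisfies $\mathsf{MI}(Y;Z)\le\Psi(\mathbb E\mathsf e/\sigma)$. As $\theta$ varies, $\mathbb E\mathsf e$ takes every positive value.*

*(b) For every $b>0$, there is a source in $\mathcal P(\sigma^2)$ on which every padding with $\mathbb E\mathsf e\le b$ leaks at least $\Psi(b/\sigma)$.*

The proof is in Appendix G. A user can tune $\theta$ to the desired overhead and read the guarantee from (5). For large overhead, $\Psi(b)\sim\pi/(4b^2)$. The hardest source is a Gaussian cut off on the left, with an atom at the cut.

## 7 Additional Related Works

**Optimal Padding:** Reed and Reiter [7] treat padding as a rate-distortion problem with a per-object size limit, and solve the randomized case numerically. Padding under Maximal Leakage and related measures is studied in [1, 8, 9]. These mechanisms depend on the data, but they require the distribution or its finite support. To our knowledge, the covariance-constrained problem has not been studied before.

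**Optimal Additive Noise:** Woo et al. [10] allocate Gaussian noise across side channels to minimize mutual information. Pääkkönen [11] finds the optimal independent two-sided noise for Maximal Leakage. Non-negative and bounded noise for differential privacy appear in [1, 12, 13].

**Sources of Our Techniques:** The capacity of the additive exponential channel, and its optimal input, an exponential with an atom at zero, are due to Verdú and Anantharam [3, 4]. Formula (2) is that capacity. Our contribution is the reduction of high-dimensional padding to this channel in both directions.

Lemma 2 specializes the classical dual of the rate-distortion problem [18]. The hull in Algorithm 2 is the construction known from monotone density estimation and exponential deconvolution [14, 15]. The ramp is the threshold distribution in the randomized Chebyshev inequality [16]. Rates of the form $\eta\log(1/\eta)$ caused by rare inputs also occur in the Poisson channel [17].

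## 8 Conclusions and Future Work

Under PAC Privacy, one-sided noise should depend on the data. Doing so removes a logarithmic loss and restores a dimension-free guarantee. Two costs remain: a factor of two at high privacy, and a worst-case minimum budget of $(\operatorname{tr}\Sigma^{1/2})^2$.

Theorems 1(b) and 4 give only leading terms. We have also not determined where a given covariance falls between the two bounds in (1). Finally, the hard covariance in Theorem 3 has dimension exponential in $k$, and the trade-off for polynomial dimension remains open.

## A Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* First, $\|w\|^2=S\sum_is_i=S^2$. Next, $Y$ lies in the range of $\Sigma$ almost surely, so $Y=\Sigma^{1/4}\Sigma^{-1/4}Y$, where negative powers are pseudo-inverses. Row $i$ of $\Sigma^{1/4}$ has squared norm $s_i$. By Cauchy–Schwarz,
$$\max_iY_i^2/w_i^2\le Y^\top\Sigma^{-1/2}Y/S.$$
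The right side has expectation at most $\operatorname{tr}(\Sigma^{-1/2}\Sigma)/S=1$. ∎

*Proof of Lemma 2.* Let $Q(dz)=e^{\lambda z}\nu(dz)/C_\nu$. The density of $K^\nu_y$ with respect to $Q$ is
$$g(y,z)=C_\nu\,e^{H(y)-\lambda z}\,\mathbf 1_{y\le z}.$$
Part (a) is (F1) with this $Q$. The hypothesis of (b) says that $\mathbb E\,g(Y,z)\le1$ for all $z$. So (F3) gives (b) when $\mathbb EZ<\infty$, and (b) is trivial otherwise. ∎

## B Proof of Theorem 1

**Part (a).** Let $v_i$ be column $i$ of $\Sigma^{1/2}$, so that $\sum_iv_iv_i^\top=\Sigma$ and $(v_i)_i=s_i$. Put $p_i=s_i/(S\beta)$, so that $\sum_ip_i=1/\beta$. Let $V$ be uniform on $[0,2]$. With probability $p_i$, set $Y=-v_i\sqrt{V/p_i}$. With the remaining probability, set $Y=0$. Then $\mathbb EYY^\top=\Sigma$.

Let $A$ be the event that $Z=Y+\mathsf e$ has a negative coordinate. Since $\Pr(V>t)\ge1-t/2$ for $t\ge0$,
$$\Pr(A)\ge\sum_ip_i\Pr\Big(V>\frac{p_i\mathsf e_i^2}{s_i^2}\Big)\ge\frac1\beta-\frac{\mathbb E\|\mathsf e\|^2}{2S^2\beta^2}\ge\frac1{2\beta}.$$
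On $A$, the posterior of $Y$ is supported on $\{Y\ne0\}$, which has prior probability $1/\beta$. By (F2), the leakage is at least $\Pr(A)\log\beta$. If $\Sigma=\sigma^2I_d$, then $Z_i<0$ implies $Y_i<0$, which has prior probability $1/(d\beta)$. This gives the second bound.

**Part (b).** The following lemma shows that the leading term depends only on the chance of leaving the support of the noise.

**Lemma 3 (Smoothing).** *Let $\mathsf e_0$ take values in $\Omega=\prod_i[0,c_i]$, and let $\gamma>0$. There are a constant $C_0$ and a noise $\mathsf e$ in $\prod_i[0,c_i+\gamma]$, with $\mathbb E\|\mathsf e\|^2\le\mathbb E\|\mathsf e_0\|^2+\gamma$, such that for every independent $Y$ and every $\epsilon\in(0,1)$,*
$$\mathsf{MI}(Y;Y+\mathsf e)\le\epsilon+C_0\mathbb E\|Y\|^2+\big(\Pr(\mathsf e_0+Y\notin\Omega)+\gamma\mathbb E\|Y\|^2\big)\log\tfrac1\epsilon.$$

*Proof.* For $h\le\gamma/3$, let $\Omega_x=\prod_i[x,c_i+3h-x]$. Obtain $\mathsf e_1$ by adding to $\mathsf e_0$ an independent vector with a smooth density supported in $[h,2h]^d$. Fix $h$ small enough that this raises the second moment by at most $\gamma/2$.

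Let $\mathsf e_2$ have density proportional to $\prod_iz_i^3(c_i+3h-z_i)^3$ on $\Omega_0$. There is a constant $\kappa$ with $\Pr(\mathsf e_2\notin\Omega_x)\le\kappa x^2$ for all $x>0$. Let $\mathsf e$ equal $\mathsf e_2$ with probability $\alpha$, and $\mathsf e_1$ otherwise. Choose $\alpha>0$ so small that $4\alpha\kappa\le\gamma$ and the moment bound holds.

Let $f$ be the density of $\mathsf e$, and let $u=f^{1/3}$. In the interior of $\Omega_0$, $f$ is smooth and positive. Outside $\Omega_h$, $u$ is a multiple of $\prod_i(z_i(c_i+3h-z_i))_+$. Hence $u$ is $\ell$-Lipschitz for some $\ell$.

Write $f_y=f(\cdot-y)$ and $u_y=u(\cdot-y)$, and let $g$ be the standard Gaussian density. By (F1) with reference density $(f+\epsilon g)/(1+\epsilon)$, the leakage is at most $\epsilon+\mathbb E\Delta(Y)$, where
$$\Delta(y)=\int f_y\log\frac{f_y}{f+\epsilon g}.$$
The constants below do not depend on $y$ or $\epsilon$.

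*Small shifts.* Let $\|y\|\le1$ and $D=\{u_y\le2u\}$. On $D$ we have $|f_y-f|\le7u^2\ell\|y\|$. The integrand there vanishes if $f=0$, and is otherwise at most
$$f_y-f+\frac{(f_y-f)^2}f\le f_y-f+49\ell^2\|y\|^2u.$$
Also $\int_D(f_y-f)\le0$, because $f_y>f$ off $D$. Off $D$ we have $u_y<2(u_y-u)$, so $f_y\le8\ell^3\|y\|^3$. This region lies in $\Omega_0+y$, where the logarithm is at most $O(1)+\log(1/\epsilon)$. Therefore
$$\Delta(y)\le C_1\|y\|^2+C_1\|y\|^3\log(1/\epsilon).$$
Fix $\rho=\min\{h,1,\gamma/C_1\}$. For $\|y\|\le\rho$, the last term is at most $\gamma\|y\|^2\log(1/\epsilon)$.

*Large shifts.* Let $\|y\|>\rho$. The density $f$ is bounded above, and is bounded away from zero on $\Omega_\rho$. Using $f+\epsilon g\ge\epsilon g$ elsewhere gives
$$\Delta(y)\le C_2(1+\|y\|^2)+\Pr(\mathsf e+y\notin\Omega_\rho)\log(1/\epsilon).$$
If $\mathsf e_0+y\in\Omega$, then $\mathsf e_1+y\in\Omega_h\subseteq\Omega_\rho$. So the probability above is at most
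$$\Pr(\mathsf e_0+y\notin\Omega)+\alpha\kappa(\rho+\|y\|)^2\le\Pr(\mathsf e_0+y\notin\Omega)+\gamma\|y\|^2.$$
Finally, $1\le\|y\|^2/\rho^2$. Averaging the two cases over $Y$ proves the lemma. ∎

To prove (b), rescale so that the budget is $S^2$ and the source is $Y/\sqrt\beta$. Fix $0<t<\sqrt2$, let $U$ be uniform on $[0,1]$, and take
$$\mathsf e_0=t\sqrt U\,w,\qquad\Omega=\prod_i[0,2tw_i].$$
Then $\mathbb E\|\mathsf e_0\|^2=t^2S^2/2<S^2$.

Put $x=\max_i|y_i|/w_i$. If $x<t$, then $\mathsf e_0+y\notin\Omega$ requires $t\sqrt U<x$. So for every $y$, the exit probability is at most $x^2/t^2$. Lemma 1, together with Lemma 3 for $\epsilon=1/\beta$ and small $\gamma$, gives
$$\limsup_{\beta\to\infty}\frac{\beta\,\mathcal L_{\rm ind}}{\log\beta}\le\frac1{t^2}+\gamma\operatorname{tr}\Sigma.$$
Let $\gamma\to0$ and then $t\to\sqrt2$. ∎

## C Proof of Theorem 2

Since $\mathbb E\|Y\|^2\le S^2/k$, Minkowski's inequality gives
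$$\Big|\sqrt{\mathbb E\|Z\|^2}-\sqrt{\mathbb E\|\mathsf e\|^2}\Big|\le Sk^{-1/2}.\tag7$$

**Upper bound.** Algorithm 1 is a padding because $Z_i\ge w_i\sqrt T\ge y_i$. By Lemma 1, $\mathbb ET\le1$, so $\mathbb E\|Z\|^2\le S^2(1+a)=S^2\beta_-$. By (7), the budget is met.

Among non-negative variables of given mean, the exponential has the largest differential entropy $\mathsf h$. Hence
$$\mathsf{MI}(Y;Z)=\mathsf h(T+aE)-\mathsf h(aE)\le\log\frac{1+a}a=\log\frac{\beta_-}{\beta_--1}.$$

**Lower bound.** Let $v_i$ be as in Appendix B, put $p_i=s_i/(S\beta_+)$, and let $V\sim\mathrm{Exp}(1)$. With probability $p_i$, set $Y=v_i\sqrt{V/p_i}$. With the remaining probability, set $Y=0$. Then $\mathbb EYY^\top=\Sigma$.

Take any padding that meets the budget on this source. By (7), $\mathbb E\|Z\|^2\le S^2\beta_+$. Define $G_i(t)=\Pr(Z_i\ge s_i\sqrt{t/p_i})$, so that
$$\int_0^\infty G_i(t)\,dt\le\frac{p_i\,\mathbb EZ_i^2}{s_i^2}.$$
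For $y=v_i\sqrt{t/p_i}$, the law $K_y$ is supported on $\{z_i\ge s_i\sqrt{t/p_i}\}$. Apply (F2), and then the inequality $-\log G\ge1+t-e^tG$:
$$\mathsf{MI}(Y;Z)\ge\sum_ip_i\int_0^\infty e^{-t}\big(-\log G_i(t)\big)dt\ge\sum_ip_i\Big(2-\frac{p_i\mathbb EZ_i^2}{s_i^2}\Big).$$
The right side equals $2/\beta_+-\mathbb E\|Z\|^2/(S^2\beta_+^2)$, which is at least $1/\beta_+$. ∎

## D Proof of Theorem 3

Assume first that $\beta>1$. Theorem 2 gives the upper bound in (2). For the lower bound, we use two published results.

- *Marton's inequality* [5]. Any law $\mu$ on $\{\pm1\}^n$ can be coupled with the uniform law $\pi$ so that the expected Hamming distance is at most $\sqrt{n\,\mathsf{KL}(\mu\|\pi)/2}$.
- *Semicontinuity* [6]. Relative entropy is jointly lower semicontinuous under weak convergence on a Polish space. Consequently, so is mutual information as a function of the joint law.

**Step 1: a scalar bound.** Let $T$ be exponential of mean $\beta$ with probability $1/\beta$, and zero otherwise, so that $\mathbb ET=1$. We claim that
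$$W\ge T\ \text{ and }\ \mathbb EW\le\beta\quad\Longrightarrow\quad\mathsf{MI}(T;W)\ge\log\frac\beta{\beta-1}.\tag8$$
Put $a=\beta-1$ and $\lambda=1/(a\beta)$, and let $\nu$ be exponential of mean $a$. Then $H(t)=t/a$ for $t\ge0$, and $C_\nu=\beta/a$. For $z\ge0$,
$$\mathbb E\big[e^{T/a}\mathbf 1_{T\le z}\big]=\frac a\beta+\frac1{\beta^2}\int_0^ze^{\lambda t}dt=\frac{e^{\lambda z}}{C_\nu}.$$
Lemma 2(b) gives $\mathsf{MI}(T;W)\ge1/a+\log(\beta/a)-\lambda\beta$, which is (8).

**Step 2: the source.** Let $d=2^n$, and index the coordinates by $u\in\{\pm1\}^n$. Let $\xi$ be uniform on $\{\pm1\}^n$ and independent of $T$. Set
$$Y_u=\sqrt T\,\langle u,\xi\rangle.$$
This source has mean zero and covariance $\Sigma_{uu'}=\langle u,u'\rangle$. That matrix has $n$ nonzero eigenvalues, all equal to $d$. Thus $S^2=n^2d$ and $k=n$.

Suppose that for infinitely many $n$, some padding meets the budget on this source and leaks at most $\ell<\infty$. Put $W_n=\|Z\|^2/S^2$. By (7) and data processing,
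$$\mathbb EW_n\le(\sqrt\beta+n^{-1/2})^2,\qquad\mathsf{MI}(T;W_n)\le\ell.$$

**Step 3: $W_n$ nearly dominates $T$.** Let $\mu$ be the conditional law of $\xi$ given $(T,Z)$, and let $D_n=\mathsf{KL}(\mu\|\pi)$. Then
$$\mathbb ED_n=\mathsf{MI}(\xi;Z\mid T)\le\mathsf{MI}(Y;Z)\le\ell.$$
Almost surely, $Z_u\ge\sqrt T\langle u,x\rangle$ for every $u$ and every $x$ in the support of $\mu$. The inner product equals $n$ minus twice the Hamming distance. Averaging over Marton's coupling of $x\sim\mu$ and $u\sim\pi$ gives
$$n\sqrt{W_n}=\Big(\frac1d\sum_uZ_u^2\Big)^{1/2}\ge\frac1d\sum_uZ_u\ge\sqrt T\big(n-\sqrt{2nD_n}\big).$$
By Cauchy–Schwarz, $\mathbb E(\sqrt T-\sqrt{W_n})_+\le\sqrt{2\ell/n}$.

**Step 4: the limit.** The pairs $(T,W_n)$ are tight, so a subsequence converges weakly to some $(T,W)$. By the portmanteau theorem, $W\ge T$ almost surely and $\mathbb EW\le\beta$. By semicontinuity, $\mathsf{MI}(T;W)\le\ell$. Now (8) gives $\ell\ge\log\frac\beta{\beta-1}$, which proves (2) for $\beta>1$.

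The case $\beta\le1$ follows because $\mathcal L$ is non-increasing in the budget and $\log\frac\beta{\beta-1}\to\infty$ as $\beta\downarrow1$.

**The infimum.** Theorem 2 gives the lower bound $1/\beta$. For $\Sigma=I_d$, we have $k=d$ and $B=\beta d^2$. Apply scalar Rayleigh padding independently to each coordinate, with budget $\beta d$. For a product channel, $\mathsf{MI}(Y;Z)\le\sum_i\mathsf{MI}(Y_i;Z_i)$. The leakage is therefore at most $-d\log\big(1-(\sqrt{\beta d}-1)^{-2}\big)$, which tends to $1/\beta$. ∎

## E Proofs of Theorem 4 and Corollary 1

**Lower bound in (3).** For $x>\sigma$, let $Y$ equal $-x$ with probability $\sigma^2/x^2$, and zero otherwise. An output $Z<0$ reveals that $Y\ne0$. For the reflected source, so does an output $Z>R$. By (F2), every independent noise in $[0,R]$ has worst-case leakage at least
$$\max\{\Pr(\mathsf e<x),\ \Pr(\mathsf e>R-x)\}\cdot\frac{\sigma^2}{x^2}\log\frac{x^2}{\sigma^2}.\tag9$$
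For $x>R/2$, the maximum is at least $1/2$. Letting $x\downarrow R/2$ gives the bound $\eta\log\frac1{2\eta}$ when $\eta=2\sigma^2/R^2$. Theorem 1(a) gives the same bound when $\eta=\sigma^2/(2B)$.

**Upper bound in (3).** Rescale so that $\min\{2B,R^2/2\}=1$. Then $\eta=\sigma^2$, $B\ge1/2$ and $R\ge\sqrt2$. Fix $0<t<1$, and take $\mathsf e_0=t\sqrt U$ and $\Omega=[0,\sqrt2\,t]$.

Put $x=|y|/t$. The exit probability is at most $x^2$. This is clear if $y\le0$ or $x\ge1$. Otherwise the probability equals $(1-(\sqrt2-x)^2)_+$, and $x^2+(\sqrt2-x)^2\ge1$.

For small $\gamma$, the noise of Lemma 3 is feasible for all such $B$ and $R$. With $\epsilon=\eta$, it leaks at most $(t^{-2}+\gamma)\eta\log(1/\eta)+O(\eta)$. Let $\eta\to0$, then $\gamma\to0$, then $t\to1$.

**Lower bound in (4).** Theorem 2 gives the first term. For the second, let $Y$ equal $x>R$ with probability $p=\sigma^2/x^2$, and zero otherwise. Then $Z$ determines $Y$, so the leakage is at least $p\log(1/p)$. Let $x\downarrow R$.

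**Upper bound in (4).** Take $\sigma=1$. By decreasing $B$ or $R$, we can make the two terms in (4) equal without changing their maximum. So assume $B=R^2/\Lambda$, where $\Lambda=\log R^2\to\infty$.

Fix $\gamma\in(0,1/2)$. Put $\rho=(1-\gamma)R$ and $a=(\sqrt B-2)^2$, and let $\nu$ be the law of $\sqrt{aE}$. Define the padding as follows.

- If $|y|\le\rho$, draw $Z$ from $\nu$ conditioned on $[y,y+R]$.
- If $|y|>\rho$, set $Z=R\lceil y/R\rceil$.

In both cases $0\le\mathsf e\le R$. In the first, $Z$ is stochastically dominated by $\sqrt{y_+^2+aE}$, so $\mathsf e$ is dominated by $\sqrt{aE}+|y|$. In the second, $\mathsf e\le2|y|$. Hence $\sqrt{\mathbb E\mathsf e^2}\le\sqrt a+2=\sqrt B$.

Let $\pi$ put mass $2^{-|j|}/3$ at $jR$ for each integer $j$, and let $Q=(\nu+R^{-2}\pi)/(1+R^{-2})$. For $|y|\le\rho$, we have $\mathsf{KL}(K_y\|Q)\le R^{-2}-\log\nu[y,y+R]$. Using $R^2/a\ge\Lambda$, we bound the divergence for large $R$ in three cases.

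1. If $0\le y\le\rho$, then $\nu[y,y+R]\ge e^{-y^2/a}(1-R^{-2})$. The divergence is at most $y^2/a+3R^{-2}$.
2. If $y=-tR$ with $0<t\le1-\gamma$, then $-\log\nu[y,y+R]\le2e^{-\Lambda(1-t)^2}$. For $t\le1/\Lambda$, this is at most $2e^2R^{-2}$. For $t>1/\Lambda$, it is at most $2e^{-\gamma^2\Lambda}\le1/\Lambda\le\Lambda t^2\le y^2/a$.
3. If $|y|>\rho$, the divergence is at most $R^{-2}+\Lambda+\log3+(|y|/R+1)\log2\le R^{-2}+(\Lambda+3)y^2/\rho^2$.

By (F1), the leakage is at most
$$\max\Big\{\frac1a,\frac{\Lambda+3}{\rho^2}\Big\}+O(R^{-2})=\frac{1+o(1)}{(1-\gamma)^2}\cdot\frac\Lambda{R^2}.$$
Let $\gamma\to0$. ∎

*Proof of Corollary 1.* Take $B=1$, and let the Gaussian have center $\mu$ and standard deviation $\omega$. Suppose that along a sequence $\sigma\to0$, the worst-case leakage is at most $c\sigma^2\log(1/\sigma^2)$ for some $c<1$. By (9),
$$\limsup\Pr(\mathsf e<x)\le cx^2\quad\text{for every fixed }x>0.\tag{10}$$

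Suppose $\omega\to0$ along a subsequence. Since $\operatorname{Var}\mathsf e\le\omega^2$ and $\mathbb E\mathsf e\le1$, we get $\Pr(\mathsf e<x)\to1$ for every $x>1$. This contradicts (10).

Otherwise, $\omega\ge\omega_0$ for some $\omega_0>0$. The density increases on $[0,\mu]$, so $\Pr(\mathsf e\ge\mu/2)\ge1/2$, and hence $\mu<3$. Since $\Pr(\mathsf e\le2)\ge3/4$, the peak density is at least $3/8$. It follows that $\Pr(\mathsf e<x)\ge\frac38e^{-9/(2\omega_0^2)}x$ for all $x\le1$. For small $x$, this again contradicts (10). ∎

## F Proof of Theorem 5

Let $\phi$ be the hull. Then $0<h_1\le\dots\le h_m$, and
$$\phi(F_j)=\sum_{i\le j}p_ih_i\le e^{\lambda y_j},\tag{11}$$
with equality whenever $h_j<h_{j+1}$.

Let $\nu$ put mass $1/h_j-1/h_{j+1}$ at $y_j$. The padding of Algorithm 2 is $K^\nu$, and $H(y_j)=\log h_j$. Equality holds in (11) at every atom of $\nu$, so
$$C_\nu=\sum_j\Big(\frac1{h_j}-\frac1{h_{j+1}}\Big)\sum_{i\le j}p_ih_i=\sum_ip_i=1.$$
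Thus (11) is the hypothesis of Lemma 2(b). The two parts of that lemma give optimality and the stated value. The hull of sorted points takes $O(m)$ operations.

The slopes, and hence the overhead, are continuous in $\lambda$. For small $\lambda$, the hull is a single segment, so $Z=y_m$. Comparison with $Z=Y$ gives $\lambda\mathbb E\mathsf e\le\log m$, so the overhead tends to zero as $\lambda\to\infty$. Every stated $b$ is therefore attained. A padding with no more overhead and less leakage would contradict minimality. ∎

## G Proof of Theorem 6

Take $\sigma=1$, and let primes denote derivatives in $\theta$.

**The curve.** Since $M=\int_0^\infty e^{\theta x-x^2/2}dx$, we have
$$M'=C,\qquad C'=M+\theta C,\qquad\theta r=1-1/C.$$
The function $M$ is log-convex, so $r=M/M'$ is non-increasing. Hence $b_\theta$ decreases strictly from $\infty$ to $0$, and (5) defines $\Psi$.

Put $\lambda=\theta/\omega=\theta\sqrt{1-1/C}$. This increases with $\theta$ and satisfies $\lambda b_\theta=\theta r$. Differentiating (5) gives
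$$\frac d{d\theta}\Psi(b_\theta)=\frac{r-\theta r'}2=-\lambda b_\theta'.$$
So $\Psi$ has slope $-\lambda$ at $b_\theta$, and is therefore convex.

**Part (a).** The padding (6) is $K^\nu$, where $\nu$ is the law of $y_0+\omega\sqrt{2E}$. Here
$$H(y)=\frac{(y-y_0)_+^2}{2\omega^2},\qquad C_\nu=e^{-\theta^2}C,\qquad\mathbb EH(Y)\le\frac{1+y_0^2}{2\omega^2}=\frac{\theta r+\theta^2}2.$$
Since $\mathbb EZ=\mathbb E\mathsf e$, Lemma 2(a) gives
$$\mathsf{MI}(Y;Z)\le\Psi(b_\theta)-\lambda(\mathbb E\mathsf e-b_\theta).\tag{12}$$
The right side is a tangent to the convex function $\Psi$, so it is at most $\Psi(\mathbb E\mathsf e)$.

The overhead is continuous in $\theta$ by dominated convergence. As $\theta\to0$, it is at least $\omega(\sqrt{\pi/2}-\theta)$, which tends to infinity. As $\theta\to\infty$, (12) bounds it by $b_\theta+\Psi(b_\theta)/\lambda$. This tends to zero, because $\lambda\sim\theta$ and $\Psi(b_\theta)=\log\theta+O(1)$.

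**Part (b).** Choose $\theta$ with $b_\theta=b$. Let $V$ have an atom of mass $1/C$ at zero and density $\theta e^{\theta x-x^2/2}/C$ on $x>0$. Then
$$\mathbb EV=\frac{\theta M'}C=\theta,\qquad\mathbb EV^2=\frac{\theta C'}C=\theta r+\theta^2.$$
So $Y=y_0+\omega V$ has mean zero and variance one, and $\mathbb EH(Y)=(\theta r+\theta^2)/2$. For $z=y_0+\omega x$ with $x\ge0$,
$$\mathbb E\big[e^{H(Y)}\mathbf 1_{Y\le z}\big]=\frac1C+\int_0^x\frac{\theta e^{\theta t}}C\,dt=\frac{e^{\theta x}}C=\frac{e^{\lambda z}}{C_\nu}.$$
For $z<y_0$, the left side is zero. By Lemma 2(b), every padding of this source satisfies the reverse of (12). If $\mathbb E\mathsf e\le b_\theta$, its leakage is at least $\Psi(b_\theta)$. ∎
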